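# Packing Rooted Directed Cuts for an Arbitrary Set of Terminals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fulkerson proved that in a rooted directed graph with nonnegative integer weights, the least weight τ of a spanning arborescence equals the largest value ν of an integer packing of rooted cuts. We allow s of the vertices to be non-terminals: the arborescence need not reach them, and every cut must separate a terminal from the root. We prove that τ ≤ (⌈s/2⌉+1)ν, and that this factor is best possible for every s. The proof is a strongly polynomial algorithm. We also show that the worst ratio is asymptotic to s/4 when s and ν are both large, and that a ratio linear in s requires exponentially many terminals.

## 1. Introduction

Consider a directed graph G with vertex set N, a root r, and a set T ⊆ N − r of *terminals*, each reachable from r. The vertices outside T ∪ {r} are the *non-terminals*. Every edge e has a nonnegative integer weight w(e). Write τ for the least weight of an arborescence rooted at r that contains T.

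If X ⊆ N − r meets T, the set δ(X) of edges entering X is called a *cut*. A *packing* assigns numbers y_X ≥ 0 to these sets so that

(1.1)  Σ{y_X : e ∈ δ(X)} ≤ w(e) for every edge e.

Its value is Σ y_X. Let ν* be the largest value of a packing, and ν the largest value of an integer packing. An arborescence containing T meets every cut, so ν ≤ ν* ≤ τ.

Fulkerson [9], building on Edmonds' branching algorithm [5], proved that ν = τ when T = N − r. The same equality holds when there is one terminal (Robacker [13]), and when every edge of positive weight has its head in T (Frank [6]). It can fail as soon as there is one non-terminal. Our problem is to determine by how much.

Call a non-terminal a *fork* if it is the head of an edge of positive weight, and two different terminals can be reached from it by paths with no internal vertex in T ∪ {r}. Throughout, S is any set of non-terminals that contains all the forks, and s = |S|. In particular, S may consist of all the non-terminals. The main result, proved in Section 3, is

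(1.2)  τ ≤ (⌈s/2⌉ + 1) ν.

The case s = 0 contains the three equalities just quoted. For every s, equality holds in (1.2), with ν > 0, for some graph with exactly s non-terminals.

In Section 4 we prove that the factor drops by about half for large packings:

(1.3)  τ ≤ (s+7)ν/4 + s√ν/2.

The leading term sν/4 is best possible. As a consequence, for s ≥ 1 the supremum of τ/ν* lies between (s+2)/4 and (s+7)/4. Finally, if G has s ≥ 1 non-terminals in all and t ≥ 2 terminals, we show that

(1.4)  τ ≤ O((s² log t)^{1/3}) ν.

Thus τ ≤ O(n^{2/3} log^{1/3} n) ν in every graph with n ≥ 2 vertices. We do not claim that (1.4) is sharp.

Earlier work on general terminal sets has mostly concerned ν*. One has τ = ν* in series-parallel graphs [10]. The ratio τ/ν* is O(log t) when no two non-terminals are adjacent [7], O(log² t) in planar graphs [3], and at most 20 when both conditions hold [8]. In general it can be of order √t [15], and polynomial in n [12]. For set covering with s sets of unit weight, which is a special case, Balas [2] showed that the worst ratio is ⌊(s+1)²/4⌋/s. For integer packings, the factor s + 1 follows readily from Frank's theorem: delete the edges heavier than ν, and give weight zero to the remaining edges into non-terminals. We know of no better bound in the literature in terms of the number s of non-terminals.

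Our algorithm is Wong's dual ascent method [14], which extends that of [9], followed by the usual backward deletion and its analysis [11]. What is new is the choice of the cuts. It rests on a property of minimal solutions that we establish first, in Section 2.

## 2. Cores and completions

Fix a set Z of edges that includes all edges of weight zero. A set F of edges outside Z is a *completion* of Z if every terminal is reachable from r in Z ∪ F. Let C(F) be the set of vertices of S that are heads of edges of F. In this section we assume that the empty set is not a completion.

For a terminal a, let X_a be the set of vertices from which a can be reached in Z. A *core* is an inclusion-minimal member of the family of those sets X_a that do not contain r. No edge of Z enters a core. If b is a terminal in a core X, then X_b ⊆ X, and so X_b = X. Hence

(2.1)  every vertex of a core X reaches every terminal of X by a path of Z lying in X.

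**Theorem 2.1.** *Let F be an inclusion-minimal completion of Z. Then*

(2.2)  |F ∩ δ(X)| ≤ 1 + |C(F) ∩ X| *for every core X,*

(2.3)  |C(F) ∩ Y| ≤ 1 *for some core Y.*

*Proof.* The set Z ∪ F contains an arborescence A rooted at r and containing T. By minimality F ⊆ A, so the edges of F have distinct heads.

Let X be a core. Follow the path of A from r to a terminal of X, and let e₀ be its first edge that enters X. Suppose that some edge e ≠ e₀ of F ∩ δ(X) has its head x outside S. Take a path as in (2.1) from x to a terminal of X, and let b be the first terminal on it, allowing b = x.

Every path of A through e to a terminal visits b at or after x. This is clear if x is a terminal. Otherwise it holds because w(e) > 0 and x is not a fork. But b can be reached without e: follow A as far as the head of e₀, and then use (2.1). Therefore F − e is a completion, a contradiction. So all edges of F ∩ δ(X) other than e₀ have their heads in C(F) ∩ X, which proves (2.2).

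If C(F) is empty, any core satisfies (2.3). Otherwise choose v ∈ C(F) such that no other member of C(F) is a descendant of v in A. Let e be the edge of F with head v. By minimality, some terminal a is not reachable from r in Z ∪ (F − e). Then no vertex of X_a is reachable. In particular r ∉ X_a, so X_a contains a core Y. All members of C(F) − v are still reachable along A, and hence lie outside Y. This proves (2.3). ∎

We draw two consequences. Each gives a choice of core that works against all minimal completions at once.

**Corollary 2.2.** *If X is a core with the fewest vertices of S, then every minimal completion F satisfies |F ∩ δ(X)| ≤ ⌈s/2⌉ + 1.*

*Proof.* Put c = |X ∩ S| and j = |C(F) ∩ X|, so that j ≤ c. The core Y of (2.3) has at least c vertices of S, and at most one of them is in C(F). Therefore j ≤ |C(F)| ≤ s − c + 1. Adding the two bounds gives 2j ≤ s + 1, that is, j ≤ ⌈s/2⌉. Now apply (2.2). ∎

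**Corollary 2.3.** *There is a probability distribution on the cores such that a random core X satisfies E|C(F) ∩ X| ≤ (s+3)/4 for every minimal completion F.*

*Proof.* By the minimax theorem for finite zero-sum games, it suffices to answer any given distribution on minimal completions with a random core for which the expected intersection is at most (s+3)/4.

Draw F and F′ independently from the given distribution. Let Y be the core that (2.3) provides for F′. For v ∈ S, put

q_v = Pr[v ∈ C(F′)],  p_v = Pr[v ∈ C(F′) ∩ Y].

Then Σ p_v ≤ 1 and Pr[v ∈ Y] ≤ 1 − q_v + p_v. Since F and Y are independent,

E|C(F) ∩ Y| ≤ Σ q_v(1 + p_v − q_v) ≤ Σ (1 + p_v)²/4 ≤ (s+3)/4. ∎

## 3. Algorithm and examples

Put w₁ = w. At step i, let Z_i be the set of edges e with w_i(e) = 0. If all terminals are reachable from r in Z_i, stop. Otherwise proceed as follows.

1. Choose a core X_i of Z_i with the fewest vertices of S.
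2. Assign to X_i the number y_i = min{w_i(e) : e ∈ δ(X_i)}.
3. Subtract y_i from w_i on the edges of δ(X_i), obtaining w_{i+1}.

Each y_i is a positive integer and is never revised. Each step adds an edge to Z_i, so the number m of steps is at most the number of edges. The cores are found by graph search. The result is an integer packing.

The rule for choosing X_i matters. Suppose r has an edge of weight 1 to each of the non-terminals v₁, …, v_s. Suppose v_j has edges of weight 0 to a terminal a_j and to a common terminal a₀. Then τ = s. Choosing the core {a₀, v₁, …, v_s} would end the process with value 1. Our rule, for s ≥ 2, chooses the cores {a_j, v_j} and obtains the value s.

To find an arborescence, we go through the steps in reverse. We describe this in a form that allows any choice of cores, smaller positive values of y_i, and stopping early, since these variations are needed in Section 4.

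Let F_{m+1} be a minimal completion of Z_{m+1}. It is empty if the algorithm has run to the end. For i = m, …, 1, the set F_{i+1} ∪ (Z_{i+1} − Z_i) is a completion of Z_i. Delete edges from it until a minimal completion F_i remains.

The set F_i − Z_{i+1} is a completion of Z_{i+1} contained in F_{i+1}, so it equals F_{i+1}. Writing F = F₁, we therefore have

(3.1)  F_i = F − Z_i for i = 1, …, m+1.

The edges of Z₁ have weight zero, and no edge of Z_i enters X_i. It follows that

(3.2)  τ ≤ w(F) = Σ_{i=1}^{m} y_i |F_i ∩ δ(X_i)| + w_{m+1}(F_{m+1}).

For the algorithm as first stated, the last term vanishes, and Corollary 2.2 gives

(3.3)  w(F) ≤ (⌈s/2⌉ + 1) Σ y_i.

It remains to show that no smaller factor is possible. Let s = 2h − 1 with h ≥ 1, and let S be a set of s non-terminals. Take one terminal u and, for each h-element subset J of S, a group A_J of h + 1 further terminals. The edges are these.

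| Edge | Range | Weight |
|---|---|---|
| (r, a) | all J and a ∈ A_J | 1 |
| (a, u) | all J and a ∈ A_J | 0 |
| (u, v) | v ∈ S | 1 |
| (v, a) | all J, v ∈ J and a ∈ A_J | 0 |

A set X used in a packing is entered by no edge of weight zero. If u ∈ X, then X contains every group, and δ(X) contains all edges leaving r. If u ∉ X, then X contains some a ∈ A_J, and hence contains J. In that case δ(X) contains (r, a) and all edges (u, v) with v ∈ J.

Any two h-element subsets of S intersect. So any two of these cuts, distinct or not, share an edge of weight 1. Since the set N − r can be used once, ν = 1.

An arborescence containing T uses an edge leaving r. If it also contains at least h vertices of S, its weight is at least h + 1. Otherwise it misses some J entirely, and the h + 1 terminals of A_J must each be entered from r. Hence τ ≥ h + 1 = ⌈s/2⌉ + 1.

For s = 2h, add an isolated non-terminal to this graph. For s = 0, a single edge of weight 1 suffices. We have proved the following.

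**Theorem 3.1.** *For nonnegative integer weights and at most s forks, τ ≤ (⌈s/2⌉ + 1)ν. An arborescence containing T and an integer packing whose values are within this factor can be found in strongly polynomial time. For every s ≥ 0 there is a graph with exactly s non-terminals in which ν = 1 and τ = ⌈s/2⌉ + 1.*

The triangular structure observed in [9] is retained. For each i, choose an edge e_i whose weight falls to zero at step i. It belongs to δ(X_i) and to no later cut. So the incidence matrix of the chosen cuts against e₁, …, e_m is triangular with unit diagonal, and the equations (1.1) for these edges determine y₁, …, y_m.

## 4. Two variants of the algorithm

In the examples that attain (1.2), only one cut can be packed. When many cuts are packed, Corollary 2.3 allows the load to be spread over S.

**Theorem 4.1.** *For nonnegative integer weights and at most s forks,*

τ ≤ (s+7)ν/4 + s√ν/2  *and*  τ ≤ (s+7)ν\*/4.

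*For all integers s, k ≥ 1 there is a weighted graph with s non-terminals in which ν ≤ k and τ ≥ sk/4. There is also one in which τ/ν\* ≥ (s+2)/4.*

*Proof.* Run the algorithm to the end with y_i = 1, drawing X_i from the distribution that Corollary 2.3 gives for Z_i. The number m of steps is random, but always m ≤ ν.

For v ∈ S, let z_i(v) be the probability that v ∈ X_i, given the earlier steps. Put ξ_i(v) = 1[v ∈ X_i] − z_i(v) for i ≤ m, and ξ_i(v) = 0 for i > m. Let M_j(v) = ξ₁(v) + … + ξ_j(v), with M₀(v) = 0.

By (3.1), the indices i with v ∈ C(F_i) form an initial segment of 1, …, m. Corollary 2.3 holds for every minimal completion of Z_i, so it applies to F_i even though F_i depends on later steps. Thus (3.2) and (2.2) give, for every outcome,

τ ≤ m + Σ_{i≤m} Σ_{v∈C(F_i)} (z_i(v) + ξ_i(v)),

and hence

(4.1)  τ ≤ (s+7)ν/4 + Σ_{v∈S} max_{0≤j≤ν} M_j(v).

We bound the expectation of each maximum by a known martingale estimate (see [4]), whose proof is short. Fix v and drop it from the notation. Put D_j = max_{0≤i≤j} M_i − M_j. Then D_j = max(D_{j−1} − ξ_j, 0). Given the earlier steps, ξ_j has mean 0 and variance at most 1/4. Therefore E[D_j²] ≤ E[D_{j−1}²] + 1/4. Since E[M_ν] = 0,

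E[max_{0≤j≤ν} M_j] = E[D_ν] ≤ (E[D_ν²])^{1/2} ≤ √ν/2.

Taking expectations in (4.1) proves the first inequality.

For the second, apply the first to the weights Kw, where K is a positive integer. The least arborescence weight is then Kτ, and the integer packing value is at most Kν*. Divide by K and let K → ∞.

The lower bounds come from the standard set-covering example (compare [2]). Fix 1 ≤ c ≤ s. Join r to each of s non-terminals by an edge of weight b. For each c-element set J of non-terminals, add a terminal that is entered by an edge of weight zero from each member of J. An arborescence containing T must meet every J, and every cut used in a packing contains at least c edges leaving r. So

τ = b(s − c + 1),  ν* ≤ sb/c.

Take b = ⌊(k+1)/2⌋ and c = ⌊sb/(k+1)⌋ + 1. Then ν* < k + 1, so ν ≤ k, and

τ ≥ sb(k+1−b)/(k+1) ≥ sk(k+2)/(4(k+1)) ≥ sk/4.

Taking instead b = 1 and c = ⌈(s+1)/2⌉ gives τ/ν* ≥ ⌊(s+1)²/4⌋/s ≥ (s+2)/4. ∎

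The examples that show the sharpness of Theorems 3.1 and 4.1 have exponentially many terminals. The second variant shows that this cannot be avoided. It packs small cores and covers large ones, an idea familiar from the comparison of packing and covering numbers of hypergraphs [1]. The additional difficulty here is that the covering vertices may be far from the root.

**Theorem 4.2.** *There is an absolute constant K such that, for nonnegative integer weights, s ≥ 1 non-terminals and t ≥ 2 terminals,*

τ ≤ K (s² ln t)^{1/3} ν.

*Proof.* Let S consist of all the non-terminals. Put k = ν and λ = (s² ln t)^{1/3}. By Theorem 3.1 we may assume that k ≥ 1 and λ < s. Put L = ⌈s/λ⌉, so that L ≤ 2s/λ.

A list of k + 1 cuts cannot overload an edge of weight greater than k. Deleting all such edges therefore leaves ν = k. In particular it leaves every terminal reachable, since an empty cut could be packed without limit. It does not decrease τ. So assume that all weights are at most k.

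Let d(v) be the distance from r to v. For a terminal a, the sets {v : d(v) ≥ i} with 1 ≤ i ≤ d(a) form a packing. Hence d(a) ≤ k.

We first remove the distant vertices. Among the L values θ = k + 1 + 2kj with 0 ≤ j < L, choose one for which

W = {v : θ ≤ d(v) < θ + 2k}

is smallest. These L sets are disjoint subsets of S, so |W| ≤ s/L ≤ λ. For 0 ≤ i ≤ k, let U_i = {v : d(v) ≥ θ + i}. Every edge entering some U_i has its head in W. Also, an edge e enters at most w(e) of the sets U_i.

Form G′ by deleting U_k and giving weight zero to all remaining edges with head in W. The graph G′ contains T, and each of its vertices is within distance 2kL of r. An arborescence has at most one edge into each vertex, so

(4.2)  τ(G) ≤ τ(G′) + kλ.

We claim that ν(G′) ≤ k. Suppose instead that Y₀, …, Y_k form a packing in G′, and consider the sets Y_i ∪ U_i in G. An edge entering Y_i ∪ U_i either enters U_i, or is an edge of G′ entering Y_i. If its head is in W, only the first case can occur, because such edges have weight zero in G′. If its head is outside W, only the second can occur. In both cases (1.1) holds. This gives a packing of value k + 1 in G, a contradiction.

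Now run the algorithm in G′ for as long as there is a core with at most λ non-terminals, always choosing such a core. By (2.2) and the claim, the sum in (3.2) is at most (λ+1)k.

When the process stops, there are at most t cores, each with more than λ non-terminals. Choose h = ⌊(s/λ) ln t⌋ + 1 vertices of S independently and uniformly. A given core is missed with probability at most exp(−hλ/s) < 1/t. So some set of at most h vertices of G′ meets every core.

Take shortest paths in G′ from r to these vertices. Together with Z_{m+1} they reach every terminal, because each X_a that does not contain r contains a core. They therefore include a minimal completion F_{m+1}, of weight at most 2kLh. By (3.2) and (4.2),

τ(G) ≤ k(2λ + 1 + 2Lh).

Finally, Lh = O(s² ln t / λ²) = O(λ), and λ ≥ (ln 2)^{1/3}. ∎

Using the lines of a projective plane of order q as the sets J in the set-covering example, with b = 1, gives s = t = q² + q + 1, ν = 1 and τ = q + 1. Thus the worst value of τ/ν on n vertices is Ω(√n) and O(n^{2/3} log^{1/3} n). Its exact order remains open, as does the exact worst value of τ/ν* for a given s ≥ 1.
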